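\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\tM}{\widetilde{\mathbf{M}}}
\newcommand{\ot}{\mathbin{\overline{\otimes}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\Tr}{\operatorname{Tr}}
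\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Superrigidity of mixed $q$-Gaussian factors]{Superrigid mixed $q$-Gaussian factors from overlapping SYK models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Shen showed that SYK Hamiltonians on overlapping sets of fermions converge to mixed $q$-Gaussian systems, and that the limit generates a right-angled Artin group algebra in the $\varepsilon$-free case. We study the limit algebra $M$ for $0\le q_{i,j}\le 1$ and $q_{i,i}<1$, over a class of finite commutation graphs that contains the odd cycles of length at least five and the Petersen graph. For these graphs, $M$ is a group von Neumann algebra only in the $\varepsilon$-free case. If moreover all off-diagonal $q_{i,j}$ are positive, then $M$ is superrigid for $W^*$-correlation, an analogue of measure equivalence: every separable II$_1$ factor correlated with $M$ is an amplification of a twisted crossed product of $M$ by a finite group of signed permutations of the generators. None of these factors is a crossed product by an infinite group. The results apply to five double-scaled SYK models on a ring.
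\end{abstract}

\maketitle

\section{Introduction}

The Sachdev--Ye--Kitaev (SYK) Hamiltonian on a set $A$ of $n$ Majorana fermions, with even interaction length $r$, is
$$
H=(\sqrt{-1})^{r/2}\binom{n}{r}^{-1/2}\sum_{i_1<\dots<i_r\in A}J_{i_1\cdots i_r}\psi_{i_1}\cdots\psi_{i_r},
$$
where the couplings are independent standard Gaussian variables. Feng, Tian and Wei \cite{FTW19} proved that its spectral law becomes $q$-Gaussian, with $q=e^{-2\lambda}$, when $r^2/n\to\lambda$. Pluma and Speicher \cite{PS22} treated independent copies. Liu and Shen \cite[Theorem 1.2]{LS26} allowed independent Hamiltonians of lengths $r_i=o(n)$ to live on different sets $A_i$ of size $n$. For even lengths their limit is the mixed $q$-Gaussian system $(s_i)_{i\in I}$ of Bo\.zejko and Speicher \cite{BS94}, with
\begin{equation}\label{eq:LS}
q_{i,j}=\exp\Big(-2\lim_{n\to\infty}\frac{r_ir_j|A_i\cap A_j|}{n^2}\Big).
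\end{equation}

Throughout this paper $I$ is finite and $Q=(q_{i,j})_{i,j\in I}$ is symmetric, with
\begin{equation}\label{eq:standing}
0\le q_{i,j}\le 1,\qquad q_{i,i}<1 .
\end{equation}
We write $\Gamma_Q$ for the von Neumann algebra generated by the $s_i$. The \emph{commutation graph} of $Q$ has vertex set $I$, with $i\sim j$ when $q_{i,j}=1$. All von Neumann algebras have separable predual.

Two regimes lead to group von Neumann algebras. When all entries of $Q$ are small, $\Gamma_Q$ is a free group factor, by the free transport of Guionnet and Shlyakhtenko \cite{GS14} as applied by Nelson and Zeng \cite{NZ16}. When all off-diagonal entries are $0$ or $1$, the $s_i$ are $\varepsilon$-free and $\Gamma_Q$ is the von Neumann algebra of the right-angled Artin group of the commutation graph \cite[Proposition 3.5]{LS26}. Double-scaled SYK models with local overlaps lie in neither regime. Disjoint systems commute, while overlapping systems have $0<q_{i,j}<1$.

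\medskip
{\bf Question:} Does the limit of overlapping SYK models still come from a group, or from a group action?
\medskip

For a class of commutation graphs we show that it does not, even up to a very weak equivalence relation. The relation is modeled on the $W^*$-correlations of Drimbe and Vaes \cite{DrV25}, which grew out of measure equivalence and of the von Neumann equivalence of Ishan, Peterson and Ruth \cite{IPR24}. We use only the following formulation.

\begin{definition}\label{def:corr}
Let $M,P$ be tracial von Neumann algebras. A \emph{correlation} from $M$ to $P$ is a nonzero Hilbert $M$-$P$ bimodule $\HH$, with a commuting right action of a tracial von Neumann algebra $R$, such that $\HH$ is a finitely generated normal left module over $M\ot R^{\op}$ and a finitely generated normal right module over $P\ot R$. If one exists, $M$ and $P$ are \emph{correlated}. If $P=M$ we speak of a \emph{self-correlation}.
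\end{definition}

The algebra $R$ is arbitrary. The case $R=\CC$ already includes isomorphism, amplification and passage to subfactors of finite index.

For a vertex $i$, let $\lk(i)$ be its set of neighbors and let $\st(i)=\lk(i)\cup\{i\}$.

\begin{definition}
A nonempty finite graph is \emph{stiff} if
\begin{enumerate}
\item[(G1)] it has no cycle of length $3$ or $4$, and every vertex has at least two neighbors;
\item[(G2)] for every vertex $i$, the subgraph induced on the complement of $\st(i)$ is connected;
\item[(G3)] any two distinct vertices are joined by a walk of odd length which is shorter than every odd cycle.
\end{enumerate}
\end{definition}

The odd cycles of length at least $5$ and the Petersen graph are stiff. For a stiff graph, $\Gamma_Q$ is a II$_1$ factor. Our first result is a converse to the proposition of Liu and Shen.

\begin{theorem}\label{thm:group}
Suppose that the commutation graph of $Q$ is stiff. The following are equivalent.
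\begin{enumerate}
\item $q_{i,j}\in\{0,1\}$ for all $i\ne j$.
\item $\Gamma_Q$ is isomorphic to the von Neumann algebra of a countable group.
\item $\Gamma_Q$ is correlated with the von Neumann algebra of a countable group.
\end{enumerate}
\end{theorem}

In particular, free transport has no analogue near these $\varepsilon$-free systems. Making a single off-diagonal zero slightly positive changes the factor.

When no off-diagonal entry vanishes, we can list all factors correlated with $\Gamma_Q$. Let $G_Q$ be the finite group of automorphisms $s_i\mapsto\pm s_{\sigma(i)}$, where the signs are arbitrary and $\sigma$ is a permutation of $I$ preserving $Q$.

\begin{theorem}\label{thm:super}
Suppose that the commutation graph of $Q$ is stiff and that $q_{i,j}>0$ for all $i\neq j$. A II$_1$ factor $P$ is correlated with $\Gamma_Q$ if and only if
$$
P\cong(\Gamma_Q\rtimes_\omega H)^t
$$
for a subgroup $H\le G_Q$, a $2$-cocycle $\omega:H\times H\to\mathbb T$ and some $t>0$. No such $P$ is a trace-preserving cocycle crossed product $B\rtimes\Lambda$ with $\Lambda$ infinite, or the von Neumann algebra of a compact quantum group of Kac type.
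\end{theorem}

Thus the II$_1$ factors correlated with $\Gamma_Q$ fall into finitely many stable isomorphism classes. Both theorems follow from a description of self-correlations. For an automorphism $\gamma$ of $M$, let $L^2(\gamma)$ be $L^2(M)$ with the actions $a\cdot\xi\cdot b=\gamma(a)\xi b$.

\begin{theorem}\label{thm:self}
Suppose that the commutation graph of $Q$ is stiff, and let $\HH$ be a self-correlation of $\Gamma_Q$.
\begin{enumerate}
\item If $0<q_{i,j}<1$ for some $i\ne j$, then $s_x\zeta=\pm\zeta s_i$ for some $x\in I$ and some nonzero $\zeta\in\HH$.
\item If $q_{i,j}>0$ for all $i\ne j$, then as a $\Gamma_Q$-bimodule $\HH$ is a direct sum of copies of the $L^2(\gamma)$, $\gamma\in G_Q$.
\end{enumerate}
\end{theorem}

The smallest example consists of five SYK models on a ring, each overlapping its two neighbors (Section \ref{sec:ring}).

We now compare these statements with earlier work. For $q$-Gaussian algebras in infinitely many variables, Caspers \cite{Ca23} separated $q\ne0$ from $q=0$, and Ding and Yang \cite{DY26} showed that the algebra determines $q$. H.~Yang \cite{Ya26} computed the centers of mixed $q$-Gaussian algebras with entries of modulus one. Horbez and Ioana \cite{HI25} classified the von Neumann algebras of right-angled Artin groups over transvection-free graphs. The classification results among these compare two algebras of the same family. In Theorem \ref{thm:super} the factor $P$ is arbitrary.

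II$_1$ factors which are not group algebras go back to Connes \cite{Co75}, and stronger examples appear in \cite{Io11,DoV25}. Fern\'andez Quero, Ioana and Tan \cite{FIT26} recently constructed II$_1$ factors without nontrivial crossed product decompositions. Theorem \ref{thm:super} gives explicit examples with five generators, and the property holds for every factor correlated with them. We know of no earlier II$_1$ factor shown to be superrigid for correlations, or shown not to be correlated with any group algebra. The model for such a statement is the measure equivalence superrigidity of Furman \cite{Fu99} and Kida \cite{Ki10}, from which we take the idea of studying self-couplings first.

The proof uses Popa's deformation and intertwining methods \cite{Po06,IPP08}, with the rotation of Fock space used for $q$-Gaussians by Avsec \cite{Av11} and by Ding and Peterson \cite{DP23}. Locating vertex algebras through their commutants, and then assembling them by means of (G2), follows the pattern of \cite{BKS08,HH22,HI25}. The amalgamated free product decompositions of graph products are not available here. We replace them by a decomposition of Fock space into cyclic bimodules. The last step has no counterpart for groups: an identity for the crossing moments $\tau(s_xs_ys_xs_y)$ forces a self-correlation to be linear in the generators.

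The paper is arranged as follows.

In Section 2, we describe the bimodules of $\Gamma_Q$ over its standard subalgebras.

In Section 3, we deduce Theorems \ref{thm:group} and \ref{thm:super} from Theorem \ref{thm:self} and give the SYK example.

In Section 4, we prove Theorem \ref{thm:self} using four technical lemmas. Their proofs are in Section 5, which ends with comments and questions.

\section{Mixed $q$-Gaussian algebras}

We recall the construction of \cite{BS94}; see also \cite[Section 2]{LS26} and \cite[Section 2]{Ya26}. The Fock space is the separated completion of the span of vectors $e_u$, indexed by words $u$ in the alphabet $I$. The empty word gives the unit vector $\Omega$, and $\otimes$ denotes concatenation. The creation operators $l_ie_u=e_{iu}$ and $r_ie_u=e_{ui}$ are bounded because $q_{i,i}<1$, and
$$
l_i^*e_{j_1\cdots j_n}=\sum_{k=1}^n\delta_{i,j_k}\,q_{i,j_1}\cdots q_{i,j_{k-1}}\,e_{j_1\cdots \widehat{j_k}\cdots j_n}.
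$$
The formula for $r_i^*$ is the mirror image. We have
\begin{equation}\label{eq:ccr}
l_i^*l_j-q_{i,j}l_jl_i^*=\delta_{i,j},\qquad r_i^*r_j-q_{i,j}r_jr_i^*=\delta_{i,j}.
\end{equation}
The operators $s_i=l_i+l_i^*$ generate $M=\Gamma_Q$. The vacuum state $\tau$ is a faithful trace, the Fock space is $L^2(M)$, and right multiplication by $s_i$ is $r_i+r_i^*$.

Let $N_i$ be the self-adjoint operator counting the letter $i$. Joint eigenvectors of the $N_i$ are called \emph{homogeneous}. For $c\in[0,1]^I$ put $T_c=\prod_ic_i^{N_i}$, with $0^0=1$.

For $S\subset I$ let $M_S$ be generated by $\{s_i: i\in S\}$, with trace-preserving expectation $E_S$. Then $L^2(M_S)=\bigcap_{i\notin S}\ker N_i$, so $E_SE_T=E_{S\cap T}$. We write $M_i,E_i$ when $S=\{i\}$, and put $S^\perp=\bigcap_{i\in S}\lk(i)$. We have $M_{\st(i)}=M_i\ot M_{\lk(i)}$. We use two further known facts.
\begin{itemize}
\item The law of $s_i$ has no atoms \cite[Theorem 1.10]{BKS97}.
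\item If $i\ne j$ and $q_{i,j}<1$, then $M_{\{i,j\}}$ is a factor \cite{SW18} and is not injective \cite{No04}.
\end{itemize}

Let $\xi$ be homogeneous, of degree $n_j$ in each letter $j$, and suppose that $l_i^*\xi=0$ for $i\in S$. Put $c_i=\prod_jq_{i,j}^{n_j}$. For $i\in S$ and for a polynomial $a$ in the generators of $M_S$,
\begin{equation}\label{eq:lowest}
l_i^*(\xi\otimes\eta)=c_i\,\xi\otimes l_i^*\eta,\qquad a\xi=a\Omega\otimes\xi .
\end{equation}
For the second identity, use \eqref{eq:ccr} to move all annihilation operators in $a$ to the right.

Let $h_{i,k}$, $k\geq0$, be the orthonormal polynomials of $s_i$. They are self-adjoint, $h_{i,1}=s_i$, and $h_{i,k}\Omega$ is the normalized word $i^k$. For $i\ne j$, \eqref{eq:lowest} shows that the products $h_{i,k}h_{j,l}$ are homogeneous unit vectors, of degree $k$ in $i$ and $l$ in $j$, and that
\begin{equation}\label{eq:cross}
\ip{h_{i,k}h_{j,l}}{h_{j,l}h_{i,k}}=q_{i,j}^{kl}.
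\end{equation}

Fix a tracial algebra $R$ and put $\bM=M\ot R$ and $\bM_S=M_S\ot R$. The operators $N_i,T_c,E_S$ act on the first tensor factor. A \emph{polynomial} in $\bM$ is a polynomial in the $s_i$ with coefficients in $R$. The next lemma is a version of the decomposition into primary vectors used for the chord algebra by Lin and Stanford \cite{LiS23}.

\begin{lemma}\label{lem:dec}
Let $S,T\subset I$. There are homogeneous unit vectors $\xi_\lambda\in L^2(M)$, of degrees $n_j(\lambda)$, such that
$$
L^2(\bM)=\bigoplus_\lambda\overline{\operatorname{span}}\;\bM_S\xi_\lambda\bM_T,\qquad
\ip{a\xi_\lambda b}{\xi_\lambda}=\tau\big(T_{c(\lambda)}(a)\,b\big)
$$
for $a\in\bM_S$, $b\in\bM_T$, where $c_i(\lambda)=\prod_jq_{i,j}^{n_j(\lambda)}$. Moreover, the left action of $\bM_S$ on $L^2(\bM)$ extends to a representation of the basic construction $\langle\bM_S,e_{S\cap T}\rangle$ commuting with the right action of $\bM_T$.
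\end{lemma}

\begin{proof}
For the decomposition it suffices to take $R=\CC$. Let $(\xi_\lambda)$ be a homogeneous orthonormal basis of the joint kernel of the $l_i^*$, $i\in S$, and the $r_j^*$, $j\in T$. Let $u$ be a word in $S$ and $v$ a word in $T$. Write $l_u$ and $c^u$ for the products along $u$. By \eqref{eq:lowest},
$$
\ip{e_u\otimes\xi_\lambda}{\xi_\mu\otimes e_v}
=c(\mu)^u\ip{\xi_\lambda}{\xi_\mu\otimes l_u^*e_v}
=\delta_{\lambda,\mu}\,c(\mu)^u\ip{e_u}{e_v}.
$$
The last equality holds because $\xi_\lambda$ is orthogonal to the range of $r_j$ for $j\in T$. By \eqref{eq:lowest} and its mirror image,
$$
\ip{a\xi_\lambda b}{\xi_\mu}=\ip{a\xi_\lambda}{\xi_\mu b^*}=\delta_{\lambda,\mu}\,\tau(T_{c(\lambda)}(a)b)
$$
for polynomials $a,b$, and then for all $a,b$ by continuity.

By induction on the total degree, the vectors $e_u\otimes\xi_\lambda\otimes e_v$ span all words. Each differs from an element of $M_S\xi_\lambda M_T$ by terms of lower degree. A second induction shows that the summands fill $L^2(M)$.

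Finally put $L=S\cap T$. The coefficient $\ip{a\xi_\lambda b}{\xi_\lambda}$ is unchanged when $a$ is replaced by $E_L(a)$. Hence the summand of index $\lambda$ is $L^2(\bM_S)\otimes_{\bM_L}\overline{\operatorname{span}}\,\bM_L\xi_\lambda\bM_T$, and the basic construction acts on the first factor.
\end{proof}

\begin{definition}
A bounded subset $X\subset\bM$ is \emph{$i$-tight} if $\sup_{a\in X}\|1_{\{N_i>K\}}a\|_2\to0$ as $K\to\infty$. A bounded sequence $a_n\in\bM$ is \emph{$i$-escaping} if $\|1_{\{N_i\le K\}}a_n\|_2\to0$ for every $K$.
\end{definition}

Both properties are preserved by left and right multiplication by fixed elements of $\bM$. Indeed, a polynomial changes degrees by a bounded amount, and Kaplansky's theorem gives the general case. A weakly null sequence of unitaries of $M_i$ is $i$-escaping.

\begin{lemma}\label{lem:mix}
Let $i\in S$, let $a_n\in\bM_S$ be $i$-escaping, and let $b_n\in\bM_T$ be bounded. Put
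$$
\KK=\begin{cases}0,& i\notin T,\\ \overline{\operatorname{span}}\;\bM_SM_{\lk(i)}\bM_T,& i\in T.\end{cases}
$$
Then $\ip{a_n\xi b_n}{\eta}\to0$ for all $\xi\in L^2(\bM)$ and $\eta\perp\KK$. If also $\xi,\eta\in\bM$, then $\|E_T(\eta^*a_n\xi)\|_2\to0$.
\end{lemma}

\begin{proof}
For $a,a'\in\bM_S$ and $b,b'\in\bM_T$, Lemma \ref{lem:dec} gives
\begin{equation}\label{eq:coef}
|\ip{a_na\xi_\lambda bb_n}{a'\xi_\lambda b'}|\le\|T_{c(\lambda)}E_{S\cap T}(a'^*a_na)\|_2\,\|bb_nb'^*\|_2 .
\end{equation}
This tends to zero if $i\notin T$ or $c_i(\lambda)<1$. In the remaining case $\xi_\lambda\in L^2(M_{\lk(i)})$, and the summand lies in $\KK$. For the last assertion take $b_n=E_T(\eta^*a_n\xi)^*$.
\end{proof}

Under (G1), two distinct vertices have at most one common neighbor, and
\begin{equation}\label{eq:tf}
\lk(i)\not\subset\st(j)\qquad\text{whenever }i\ne j .
\end{equation}
In particular $\bigcap_i\st(i)=\emptyset$ and $\bigcap_{j\sim i}\st(j)=\{i\}$.

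\begin{corollary}\label{cor:outer}
Under (G1), $M$ is a II$_1$ factor, and the bimodules $L^2(\gamma)$, $\gamma\in G_Q$, are irreducible and pairwise inequivalent.
\end{corollary}

\begin{proof}
Let $\gamma\in G_Q$ have permutation $\sigma$, and suppose that $0\ne v\in M$ satisfies $av=v\gamma(a)$ for all $a$. Apply Lemma \ref{lem:mix} with $S=\{i\}$, $T=\{\sigma(i)\}$ and weakly null unitaries of $M_i$. It gives $\sigma(i)=i$ and $v\in M_{\st(i)}$ for every $i$. So $v$ is a scalar and $\gamma=\id$. Both assertions follow.
\end{proof}

Factoriality is also a case of \cite[Theorem 1.2]{Ya26}.

\section{Correlations and SYK models}

An $M$-$P$ bimodule is \emph{coarse} if the actions extend normally to $M\ot P^{\op}$, that is, if it is contained in a multiple of $L^2(M)\otimes L^2(P)$. In a coarse bimodule,
\begin{equation}\label{eq:coarse}
\ip{a_n\xi b_n}{\eta}\to0\quad\text{if $a_n\in M$ is weakly null and $b_n\in P$ is bounded.}
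\end{equation}
If $M$ is diffuse, a coarse bimodule has no nonzero subbimodule $\KK$ of finite right dimension. Otherwise $\KK\otimes_P\overline\KK$ would be coarse with a nonzero $M$-central vector.

We use three constructions.

(a) The conjugate $\overline\HH$ of a correlation from $M$ to $P$ is a correlation from $P$ to $M$, with coefficient algebra $R^{\op}$.

(b) Let $\HH$ and $\HH'$ be correlations from $M$ to $P$ and from $P$ to $P'$, with coefficient algebras $R,R'$. Then $\HH\otimes_P\HH'$, if nonzero, is a correlation with coefficient algebra $R\ot R'$. Indeed, an embedding $\HH\subset L^2(P\ot R)^{\oplus k}$ gives an embedding $\HH\otimes_P\HH'\subset(L^2(R)\otimes\HH')^{\oplus k}$ respecting the right actions of $P',R,R'$. The other side is symmetric. The product is always nonzero when $P$ is a factor.

(c) Let $P=B\rtimes\Lambda$ be a tracial cocycle crossed product. Consider the dual coaction $\Delta(bu_g)=bu_g\otimes\lambda_g$, as in \cite{PV10}. Let $\DD=L^2(P)\otimes\ell^2(\Lambda)$, with left action $\Delta$, right action of $P$ on the first factor, and right action of $R=L(\Lambda)$ on the second. The unitary $a\otimes r\mapsto\Delta(a)(1\otimes r)$ shows that $\DD$ is a self-correlation of $P$. If $B=\CC$, the unitary $a\otimes b\mapsto\Delta(a)(b\otimes1)$ identifies $\DD$ with the coarse $P$-bimodule $L^2(P)\otimes L^2(P)$. For the comultiplication of a compact quantum group of Kac type, the same two maps are unitaries, and again we obtain a coarse self-correlation.

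\subsection{Consequences of Theorem \ref{thm:self}}

\begin{proof}[Proof of Theorem \ref{thm:group}]
The implication (1)$\Rightarrow$(2) is \cite[Proposition 3.5]{LS26}, and (2)$\Rightarrow$(3) is clear. Let $\HH$ be a correlation from $M=\Gamma_Q$ to $P=L(\Lambda)$. Then
$$
\HH\otimes_P\DD\otimes_P\overline\HH\cong\HH\otimes\overline\HH
$$
is a self-correlation which is coarse as an $M$-bimodule. The laws of the generators have no atoms, so it contains no nonzero vector with $s_x\zeta=\pm\zeta s_i$. Theorem \ref{thm:self}(1) now gives (1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:super}]
Each listed factor admits a finite index bimodule with $M=\Gamma_Q$, so it is correlated with $M$. Conversely, let $\HH$ be a correlation from $M$ to a II$_1$ factor $P$. By Theorem \ref{thm:self}(2), $\HH\otimes_P\overline\HH$ is a direct sum of copies of the $L^2(\gamma)$. Hence so is each of its $M$-subbimodules.

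Identify $\HH\otimes_P\overline\HH$ with the $L^2$-space of the commutant of the right $P$-action on $\HH$. It contains $\xi\ne0$ with $a\xi=\xi\gamma(a)$ for all $a\in M$. A spectral projection of $\xi\xi^*$ gives a nonzero $M$-$P$ subbimodule $\KK\subset\HH$ of finite $P$-dimension. The commutant $P_1$ of the right $P$-action on $\KK$ is an amplification of $P$ containing $M$. Moreover $\HH_1=\HH\otimes_P\overline\KK$ is a correlation from $M$ to $P_1$. As $M$-bimodules, both $\HH_1$ and $L^2(P_1)=\KK\otimes_P\overline\KK$ are contained in $\HH\otimes_P\overline\HH$.

Write $\HH_1=\bigoplus_\gamma L^2(\gamma)\otimes\VV_\gamma$ and put $P_0=M'\cap P_1$. By Corollary \ref{cor:outer}, the right action of $P_0\ot R$ is a normal action on the spaces $\VV_\gamma$. These have finite $R$-dimension, because $\HH_1$ is finitely generated over $M\ot R^{\op}$. By the remark after \eqref{eq:coarse}, $P_0$ is not diffuse. Let $e$ be a minimal projection of $P_0$ and put $P_2=eP_1e$.

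Now $M\cong Me\subset P_2$ is irreducible, and $L^2(P_2)$ is a direct sum of copies of the $L^2(\gamma)$. For each $\gamma$ that occurs, polar decomposition and irreducibility give a unitary $v_\gamma\in P_2$ implementing $\gamma$, unique up to a scalar, and show that the multiplicity is one. These $\gamma$ form a subgroup $H$, and $v_\gamma v_\delta=\omega(\gamma,\delta)v_{\gamma\delta}$ for a scalar cocycle $\omega$. Thus $P_2=\bigoplus_{\gamma\in H}Mv_\gamma=M\rtimes_\omega H$.

For the last assertion, let $\LL$ be a finite index $M$-$P$ bimodule and $\DD$ any self-correlation of $P$. Since $L^2(P)\subset\overline\LL\otimes_M\LL$,
$$
\DD\subset\overline\LL\otimes_M\big(\LL\otimes_P\DD\otimes_P\overline\LL\big)\otimes_M\LL .
$$
By Theorem \ref{thm:self}(2), the right side is a direct sum of irreducible finite index bimodules. Hence so is $\DD$. In particular $\DD$ is not coarse, which excludes quantum groups of Kac type.

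If $P=B\rtimes\Lambda$, take $\DD$ from (c). We obtain a nonzero projection $f\in P\ot B(\ell^2\Lambda)$ of finite trace commuting with every $u_g\otimes\lambda_g$. Then $(\tau\otimes\id)(f)$ is a nonzero trace class operator commuting with the regular representation. So $\Lambda$ is finite.
\end{proof}

\subsection{Five SYK models on a ring}\label{sec:ring}

An odd cycle of length $d\ge5$ is stiff. Removing a star leaves a path, and one of the two arcs between distinct vertices has odd length less than $d$. The Petersen graph is also stiff. Its girth is $5$, removing a star leaves a hexagon, and any two vertices lie on a pentagon.

Fix $0<a\le1/2$. For $k\in\mathbb Z/5\mathbb Z$ choose sets $A_k$ of $n$ fermions such that consecutive sets share $\lfloor an\rfloor$ elements and the other pairs are disjoint. Take a common even interaction length $r=o(n)$ with $r^2/n\to\lambda\in(0,\infty]$. By \eqref{eq:LS},
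$$
q_{k,k}=e^{-2\lambda},\qquad q_{k,k\pm1}=e^{-2a\lambda},\qquad q_{k,k\pm2}=1 .
$$
The commutation graph is a pentagon. For $\lambda=\infty$ the limit algebra is a right-angled Artin group factor. For every finite $\lambda>0$, Theorem \ref{thm:super} applies.

\section{Self-correlations}

We first state four lemmas, which are proved in Section 5. In the first three, $p\in\bM=M\ot R$ is a nonzero projection and $P\subset p\bM p$ is a von Neumann subalgebra with unit $p$ and unitary group $\UU(P)$.

\begin{lemma}\label{lem:support}
There are central projections $z_S$ of $P'\cap p\bM p$, indexed by $S\subset I$ and with sum $p$, with the following property. The set $\UU(P)z_S$ is $i$-tight for every $i\notin S$, and it contains a sequence which is $i$-escaping for every $i\in S$.
\end{lemma}

\begin{lemma}\label{lem:amen}
Suppose that $\UU(P)$ contains a sequence which is $i$-escaping for every $i\in S$, where $|S^\perp|\le1$. Then there is a positive functional $\omega$ on $B(L^2M)\ot R$ such that $\omega(a)=\tau(ap)$ for $a\in\bM$, and $\omega(Xb)=\omega(bX)$ for all $X$ and all $b\in P'\cap p\bM p$.
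\end{lemma}

For a von Neumann subalgebra $B\subset\bM$, write $P\prec B$ if there are a projection $f\in P$, a normal $*$-homomorphism $\varphi:fPf\to B$ and a nonzero partial isometry $V\in f\bM$ with $aV=V\varphi(a)$ for $a\in fPf$. By Popa's theorem \cite[Theorem 2.1, Corollary 2.3]{Po06}, this fails exactly when there are $u_n\in\UU(P)$ with $\|E_B(au_nb)\|_2\to0$ for all $a,b\in\bM$.

\begin{lemma}\label{lem:inter}
If $\UU(P)$ is $j$-tight for every $j\ne i$ and contains an $i$-escaping sequence, then $P\prec\bM_i$.
\end{lemma}

We say that a subspace $\II$ of a right $M$-module \emph{generates} the closed span of $\II M$.

\begin{lemma}\label{lem:vacuum}
Assume (G1) and (G2). Let $\HH$ be a right $M$-module, and for $i\in I$ let $\II_i\subset\HH$ be a closed right $M_{\st(i)}$-submodule. Suppose that
\begin{enumerate}
\item[(i)] $\ip{\xi a}{\eta}=\ip{\xi E_{\st(i)}(a)}{\eta}$ for $\xi,\eta\in\II_i$ and $a\in M$;
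\item[(ii)] $\II_i\cap\II_j$ generates $\HH$ whenever $i\sim j$.
\end{enumerate}
Put $\VV=\bigcap_i\II_i$. Then $\zeta\otimes a\mapsto\zeta a$ defines a unitary $\VV\otimes L^2(M)\to\HH$, which maps $\VV\otimes L^2(M_{\st(i)})$ onto $\II_i$.
\end{lemma}

For the rest of this section the graph is stiff and $\HH$ is a self-correlation of $M$. It suffices to prove Theorem \ref{thm:self} for a finite multiple of $\HH$. Replacing $R$ by a matrix algebra over $R$, we may therefore assume that $\HH$ is singly generated on both sides. Thus
$$
\HH=pL^2(\bM),\quad\text{with left action given by a normal embedding }\theta:M\to p\bM p .
$$
There is also a \emph{mirror picture} $\HH=L^2(M\ot R^{\op})p'$, in which $M\ot R^{\op}$ acts by left multiplication. Every statement below has a mirror version, obtained by applying it to $\overline\HH$. We use $x,y$ for vertices acting on the left and $i,j$ for vertices acting on the right. Put $C_x=\theta(M_x)'\cap p\bM p$. It contains $\theta(M_{\st(x)})$.

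\subsection{Locating the vertex algebras}

\begin{lemma}\label{lem:types}
For each $x$ there are central projections $p_{xi}\in C_x$ with $\sum_ip_{xi}=p$, such that $\theta(\UU(M_x))p_{xi}$ is $j$-tight for $j\ne i$, and $\theta(a_n)p_{xi}$ is $i$-escaping for every weakly null sequence $a_n\in\UU(M_x)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:support} to $\theta(M_x)$. The $M$-$R$ bimodule $\HH$ is coarse, so \eqref{eq:coarse} gives $\|E_\emptyset(h^*\theta(a_n)z_S)\|_2\to0$ for every $h\in M$. The polynomials of bounded degree in $M$ form a finite-dimensional space. Hence the part of $\theta(a_n)z_S$ of any bounded total degree tends to zero. It follows that $z_\emptyset=0$, and that $\theta(a_n)z_{\{i\}}$ is $i$-escaping.

Suppose that $z_S\ne0$ with $|S|\ge2$. By (G1), $|S^\perp|\le1$. Let $\omega$ be given by Lemma \ref{lem:amen} for $\theta(M_x)z_S$. In the mirror picture, compressing $X\otimes1$ to $\HH$ defines a unital completely positive $M$-bimodular map $\Phi$ from $B(L^2M)$ to the commutant of $R$ on $\HH$. That commutant is $p(B(L^2M)\ot R)p$.

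Let $y,y'$ be two neighbors of $x$. They are not adjacent, and $\theta(M_{\{y,y'\}})\subset C_x$. Since $\omega$ is supported on $z_S$, the functional $\omega\circ\Phi$ is a nonzero hypertrace for the factor $M_{\{y,y'\}}$. This factor is not injective, a contradiction \cite{Co76}. So $p_{xi}=z_{\{i\}}$ has the required properties.
\end{proof}

An \emph{$(x,i)$-intertwiner} is an element $V\in p\bM$ for which there is a normal $*$-homomorphism $\varphi:M_x\to\bM_i$ with
$$
\theta(a)V=V\varphi(a)\qquad(a\in M_x).
$$
Then $VV^*\in C_x$, and $d=E_i(V^*V)$ commutes with $\varphi(M_x)$. We always cut $\varphi$ down so that $\varphi(1)$ is the support of $d$. Let $\HH_{xi}$ be the closed span of the spaces $V\bM_i$. It is invariant under $C_x$ on the left and $\bM_{\st(i)}$ on the right, since $cVb$ is an intertwiner for $c\in C_x$ and $b\in M_{\lk(i)}$.

Two observations will be used. First, $\HH_{xi}$ is already spanned using \emph{normalized} intertwiners, those for which $d$ is a projection: replace $V$ by $Vd^{-1/2}1_{[\epsilon,\infty)}(d)$ and let $\epsilon\to0$. Second, a vector $\zeta\in\HH$ satisfying the intertwining relation belongs to $\HH_{xi}$, since it is the limit of the intertwiners $1_{[0,m]}(\zeta\zeta^*)\zeta$.

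\begin{lemma}\label{lem:form}
Every $(x,i)$-intertwiner satisfies $V=p_{xi}V$, and $V^*V'\in\bM_{\st(i)}$ for any two of them. There are partially isometric $(x,i)$-intertwiners $V_k$ with $\sum_kV_kV_k^*=p_{xi}$. Consequently multiplication gives a unitary
\begin{equation}\label{eq:induce}
\bigoplus_i\HH_{xi}\otimes_{M_{\st(i)}}L^2(M)\longrightarrow\HH .
\end{equation}
\end{lemma}

\begin{proof}
Let $a_n\in\UU(M_x)$ be weakly null. For $j\ne i$ the sequence $\theta(a_n)p_{xj}V=p_{xj}V\varphi(a_n)$ is both $j$-escaping and $j$-tight, and has constant $2$-norm. Thus $p_{xj}V=0$.

It follows that $\varphi(a_n)d=E_i(V^*\theta(a_n)V)$ is $i$-escaping. Since $\varphi(1)$ is the support of $d$, the sequence $\varphi(a_n)$ is $i$-escaping. Now $\varphi(a_n)V^*V'\varphi'(a_n)^*=V^*V'$, and Lemma \ref{lem:mix} gives $V^*V'\in\bM_{\st(i)}$.

Take a maximal family of partially isometric intertwiners with orthogonal left supports. If $f=p_{xi}-\sum_kV_kV_k^*$ were nonzero, Lemma \ref{lem:inter} applied to $\theta(M_x)f$ would enlarge it.
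\end{proof}

\begin{lemma}\label{lem:edge}
Let $x\sim y$. Then $p_{xi}$ and $p_{yj}$ commute, their product is zero unless $j\in\st(i)$, and $\HH_{xi}\cap\HH_{yj}$ generates $p_{xi}p_{yj}\HH$.
\end{lemma}

\begin{proof}
The projection $p_{yj}$ is central in $C_y\supset\theta(M_x)$. So it lies in $C_x$ and commutes with $p_{xi}$.

Let $f\le p_{xi}p_{yj}$ be a nonzero projection in $C_x\cap C_y$. By Lemma \ref{lem:form} there are an $(x,i)$-intertwiner $V=fV$ and a $(y,j)$-intertwiner $W=fW$ with $W^*V\ne0$. Let $\psi$ be the homomorphism of $W$, and let $b_n\in\UU(M_y)$ be weakly null. Then
$$
W^*V=\psi(b_n)W^*\theta(b_n)^*V=\sum_k\psi(b_n)\,(W^*V_k)\,\big(V_k^*\theta(b_n)^*V\big).
$$
The series converges in $2$-norm, uniformly in $n$. The last factor of each term is bounded in $\bM_{\st(i)}$, and $\psi(b_n)$ is $j$-escaping. Lemma \ref{lem:mix}, with $S=\{j\}$ and $T=\st(i)$, shows that $j\in\st(i)$ and that $W^*V$ lies in the closed span of $\bM_{\st(j)}\bM_{\st(i)}$. Hence $f\HH_{xi}$ and $f\HH_{yj}$ are not orthogonal.

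The orthogonal projection onto $\HH_{xi}$ commutes with $f$, with $\theta(M_y)$ and with the right action of $\bM_j$. It preserves the intertwining relation for $(y,j)$, so it maps $\HH_{yj}$ into itself. Therefore $f\HH\cap\HH_{xi}\cap\HH_{yj}\ne0$.

The module generated by $\HH_{xi}\cap\HH_{yj}$ is $f_0\HH$ for a projection $f_0\le p_{xi}p_{yj}$ in $C_x\cap C_y$. By the preceding paragraph, $p_{xi}p_{yj}-f_0$ must vanish.
\end{proof}

\subsection{Comparing the two pictures}

Let $\HH'_{xi}\subset\HH$ be the spaces obtained by the mirror construction, from intertwiners of the right action of $M_i$ into $M_x\ot R^{\op}$.

\begin{lemma}\label{lem:sym}
We have $\HH_{xi}=\HH'_{xi}$. In particular $\HH_{xi}\perp\HH_{yi}$ for $x\ne y$.
\end{lemma}

\begin{proof}
By symmetry it suffices to prove $\HH_{xi}\subset\HH'_{xi}$. The mirror version of \eqref{eq:induce} reads
\begin{equation}\label{eq:mirror}
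\HH=\bigoplus_yL^2(M)\otimes_{M_{\st(y)}}\HH'_{yi}.
\end{equation}
Let $\KK$ be the closure of $V\bM_i$, for an $(x,i)$-intertwiner $V$. Let $\LL\subset\HH'_{yi}$ be the closure of $(M_y\ot R^{\op})\eta$, for a normalized mirror intertwiner $\eta$. Let $m\in M$, with $E_{\st(x)}(m)=0$ if $y=x$. By \eqref{eq:mirror}, it is enough to show that $\KK\perp\theta(m)\LL$.

The projections $e_\KK,e_\LL$ and the algebra $\theta(M)$ lie in the commutant of the right action of $\bM_i$. Let $\Tr$ be the canonical trace of this commutant. Then $\Tr(e_\KK)<\infty$, and $e_\KK$ commutes with $\theta(M_x)$.

Let $a_n\in\UU(M_x)$ be weakly null. Lemma \ref{lem:mix} gives $\|E_y(m^*a_nb)\|_2\to0$ for every $b\in M\ot R^{\op}$. In the mirror picture $e_\LL\xi=E_y(\xi\eta^*)\eta$. Hence $e_\LL\theta(m^*a_n)\to0$ strongly, and
$$
\|e_\LL\theta(m^*)e_\KK\|_{2,\Tr}=\|e_\LL\theta(m^*a_n)e_\KK\|_{2,\Tr}\longrightarrow0 .
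$$
This proves the inclusion. The orthogonality follows from \eqref{eq:mirror}.
\end{proof}

By Lemmas \ref{lem:edge} and \ref{lem:sym},
\begin{equation}\label{eq:hom}
p_{xi}p_{yj}=0\qquad\text{if }x\sim y\text{ and }i\not\sim j,
\end{equation}
including the case $i=j$. So $(p_{xi})$ is a quantum graph homomorphism, as studied by Man\v cinska and Roberson \cite{MR16}. Condition (G3) makes it invertible.

\begin{lemma}\label{lem:magic}
For each $i$, the projections $p_{xi}$, $x\in I$, are orthogonal with sum $p$. Also $p_{xi}p_{yj}=0$ if $i\sim j$ and $x\not\sim y$.
\end{lemma}

\begin{proof}
For $x\ne y$ choose a walk $x=x_0,\dots,x_\ell=y$ as in (G3). Then
$$
p_{xi}p_{yi}=\sum_{i_1,\dots,i_{\ell-1}}p_{x_0i}\,p_{x_1i_1}\cdots p_{x_{\ell-1}i_{\ell-1}}\,p_{x_\ell i}.
$$
By \eqref{eq:hom}, a nonzero term would give a closed walk of odd length $\ell$, and there is none. So $\sum_xp_{xi}\le p$. Summing over $i$ gives equality. Next, by \eqref{eq:hom}, both
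$$
\sum_{i\sim j}\sum_{x,y}\tau(p_{xi}p_{yj})\qquad\text{and}\qquad\sum_{i\sim j}\sum_{x\sim y}\tau(p_{xi}p_{yj})
$$
equal $\tau(p)$ times the number of ordered edges. Since $\tau(p_{xi}p_{yj})=\|p_{xi}p_{yj}\|_2^2$, the additional terms in the first sum vanish.
\end{proof}

\begin{proposition}\label{prop:structure}
There is an identification $\HH=\VV\otimes L^2(M)$ of right $M$-modules and a tracial algebra $R_1\subset B(\VV)$ with $p\bM p=R_1\ot M$, such that
$$
p_{xi}\in R_1,\qquad\theta(M_x)p_{xi}\subset R_1\ot M_i,\qquad(\id\otimes\tau)\theta(a)=\tau(a)1\quad(a\in M).
$$
\end{proposition}

\begin{proof}
Put $\II_i=\bigoplus_x\HH_{xi}$. Condition (i) of Lemma \ref{lem:vacuum} follows from Lemmas \ref{lem:form} and \ref{lem:magic}. If $i\sim j$, then $\sum_{x\sim y}p_{xi}p_{yj}=p$ by Lemma \ref{lem:magic}, so condition (ii) follows from Lemma \ref{lem:edge}. We obtain $\HH=\VV\otimes L^2(M)$, where $\VV=\bigcap_i\II_i$ is $R$-invariant. Let $R_1$ be the commutant of $R$ on $\VV$. Then $R_1\ot M$ is the commutant of the right action of $\bM$, which is $p\bM p$.

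Let $a\in M_x$ and $j\sim i$. The operator $\theta(a)p_{xi}$ preserves $\HH_{yj}$ if $y\sim x$, because it then lies in $C_y$. It annihilates $\HH_{yj}$ otherwise, by Lemma \ref{lem:magic}. So it preserves $\II_j=\VV\otimes L^2(M_{\st(j)})$, and therefore belongs to $R_1\ot M_{\st(j)}$. Intersecting over $j\sim i$ gives $\theta(a)p_{xi}\in R_1\ot M_i$. In particular $p_{xi}=1-\sum_{j\ne i}p_{xj}$ lies in both $R_1\ot M_i$ and $R_1\ot M_{I\setminus\{i\}}$. Hence $p_{xi}\in R_1$.

For $\zeta\in\VV$ we have $p_{xi}\zeta\in p_{xi}\II_i=\HH_{xi}=\HH'_{xi}$. Thus $\VV\subset\bigoplus_i\HH'_{xi}$ for every $x$. The mirror version of condition (i) gives
$$
\ip{\theta(a)\zeta}{\zeta'}=\ip{\theta(E_{\st(x)}(a))\zeta}{\zeta'}\qquad(a\in M,\ \zeta,\zeta'\in\VV).
$$
The product of all the $E_{\st(x)}$ is $\tau$, which proves the last assertion.
\end{proof}

\subsection{The crossing identity}

So far we have not used the values of the nontrivial entries of $Q$. For a right-angled Artin group factor, the comultiplication has the form in Proposition \ref{prop:structure}. The following computation excludes such maps once some $0<q_{i,j}<1$ with $i\neq j$.

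\begin{proof}[Proof of Theorem \ref{thm:self}]
Equip $R_1$ with a faithful normal tracial state $\tau_1$. By Proposition \ref{prop:structure}, there are $L^2$-expansions
$$
X_{xi}:=\theta(s_x)p_{xi}=\sum_{k\ge1}a_{xik}\otimes h_{i,k},\qquad\sum_{k\ge1}a_{xik}^2=p_{xi},
$$
with self-adjoint $a_{xik}\in p_{xi}R_1p_{xi}$. The term $k=0$ is absent because $(\id\otimes\tau)\theta(s_x)=0$. The second identity comes from $(\id\otimes\tau)\theta(s_x^2)=1$.

Let $x\ne y$. Then $X_{xi}X_{yi}=0$, and for $i\ne j$ we have the orthogonal expansion
$$
X_{xi}X_{yj}=\sum_{k,l\ge1}a_{xik}a_{yjl}\otimes h_{i,k}h_{j,l}.
$$
By homogeneity, $X_{xi}X_{yj}$ is orthogonal to $X_{yj'}X_{xi'}$ unless $\{i',j'\}=\{i,j\}$. They are also orthogonal if $j'=i$, since $p_{xi}p_{yi}=0$. The map $\theta$ preserves the trace, so \eqref{eq:cross} gives
$$
q_{x,y}=\ip{\theta(s_xs_y)}{\theta(s_ys_x)}=\sum_{i\ne j}\sum_{k,l\ge1}q_{i,j}^{kl}\,\tau_1\big((a_{xik}a_{yjl})^2\big).
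$$
On the other hand, for $i\ne j$, Lemma \ref{lem:magic} gives
$$
\sum_{x\ne y}\sum_{k,l\ge1}\|a_{xik}a_{yjl}\|_2^2=\sum_{x\ne y}\tau_1(p_{xi}p_{yj})=1 .
$$
Multiply this identity by $q_{i,j}$ and sum over $i\ne j$. Subtract the sum over $x\ne y$ of the preceding identity. Using $\tau_1(abab)=\|ab\|_2^2-\frac12\|[a,b]\|_2^2$ for self-adjoint $a,b$, we obtain
\begin{equation}\label{eq:key}
\sum_{x\ne y}\sum_{i\ne j}\sum_{k,l\ge1}\Big((q_{i,j}-q_{i,j}^{kl})\,\|a_{xik}a_{yjl}\|_2^2+\tfrac12\,q_{i,j}^{kl}\,\|[a_{xik},a_{yjl}]\|_2^2\Big)=0 .
\end{equation}
All terms are nonnegative, so all of them vanish.

Suppose that $i\ne j$ and $0<q_{i,j}<1$. For $k\ge2$ we get $a_{xik}a_{yjl}=0$ for all $y$ and $l$, the case $y=x$ being automatic. Since $\sum_{y,l}a_{yjl}^2=1$, it follows that $a_{xik}=0$. So for every $x$,
$$
\theta(s_x)p_{xi}=z_{xi}\otimes s_i,\qquad z_{xi}=z_{xi}^*,\qquad z_{xi}^2=p_{xi}.
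$$
Some $p_{xi}$ is nonzero, and an eigenvector $\zeta\in\VV$ of $z_{xi}$ with eigenvalue $\pm1$ proves (1).

Now suppose that all off-diagonal entries are positive. Every $i$ has a vertex outside its star, so the last display holds for all $i$. By \eqref{eq:key}, $z_{xi}$ and $z_{yj}$ commute if $x\ne y$ and $i\ne j$. If exactly one of the equalities $x=y$, $i=j$ holds, their product is zero. Hence the $z_{xi}$ generate a finite-dimensional abelian algebra, and on each joint eigenspace $(z_{xi})$ is a signed permutation matrix. There $\theta$ is a trace-preserving homomorphism with $s_x\mapsto\pm1\otimes s_{\sigma(x)}$. The moments $\tau(s_xs_ys_xs_y)=q_{x,y}$ and $\tau(s_x^4)=2+q_{x,x}$ show that $\sigma$ preserves $Q$. This proves (2).
\end{proof}

\section{Proofs of the technical lemmas and comments}

Add a copy $i'$ of each letter $i$, with $q_{i',j}=q_{i,j'}=q_{i',j'}=q_{i,j}$. Let $\tM$ be the mixed $q$-Gaussian algebra on $I\sqcup I'$, tensored with $R$. The results of Section 2 apply to it, and $\tM_I=\bM$.

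For angles $t=(t_i)$, rotating each plane spanned by $e_i,e_{i'}$ preserves the Fock inner product. This gives a trace-preserving automorphism $\alpha_t$ of $\tM$ with
$$
\alpha_t(s_i)=\cos t_i\,s_i+\sin t_i\,s_{i'},\qquad E_I\,\alpha_t|_{\bM}=T_{\cos t}\quad\text{for }0\le t_i\le\pi/2.
$$
If $\xi\in L^2(\bM)$ and $N_i\xi=n\xi$, a computation letter by letter gives
\begin{equation}\label{eq:bin}
\ip{z^{N_{i'}}\alpha_t\xi}{\alpha_t\xi}=(\cos^2t_i+z\sin^2t_i)^n\|\xi\|_2^2\qquad(0\le z\le1).
\end{equation}
So $N_{i'}$ has the binomial law with parameters $n$ and $\sin^2t_i$ in the vector $\alpha_t\xi$, on which $N_i+N_{i'}=n$. If $\sin t_i\ne0$, then for every fixed $m$,
\begin{equation}\label{eq:tail}
\big\|1_{\{N_{i'}\le m\}}\,\alpha_t\,1_{\{N_i>K\}}\big\|_{L^2(\bM)\to L^2(\tM)}\longrightarrow0\qquad(K\to\infty).
\end{equation}

\subsection{Proof of Lemma \ref{lem:support}}

Put $C=P'\cap p\bM p$. The elements $a\in C$ such that $\UU(P)a$ is $i$-tight form a two-sided ideal, closed in $2$-norm. It therefore equals $Cf_i$ for a central projection $f_i$. Set
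$$
z_S=\prod_{i\notin S}f_i\prod_{i\in S}(p-f_i).
$$
Suppose that $\UU(P)z_S$ has no sequence escaping for all $i\in S$. Then there are $K$ and $\delta>0$ with $\sum_{i\in S}\|1_{\{N_i\le K\}}u\|_2^2\ge\delta$ for all $u\in\UU(P)z_S$.

Let $\alpha^i$ rotate the letter $i$ by $\pi/4$ and fix the other letters. Then
$$
\sum_{i\in S}\tau(u\alpha^i(u^*))\ge2^{-K/2}\delta\qquad(u\in\UU(P)z_S).
$$
Take the element of least $2$-norm in the closed convex hull of the tuples $(u\alpha^i(u^*))_{i\in S}$. It is nonzero. It yields $i\in S$ and $0\ne V\in z_S\tM$ with $uV=V\alpha^i(u)$ for all $u\in\UU(P)z_S$. Then $a=E_I(VV^*)$ is a nonzero element of $Cz_S$, and
$$
ua=E_I(V\alpha^i(u)V^*).
$$

If $W\in\tM$ is a polynomial of degree $m$, then $E_I(W\eta W^*)$ depends only on $1_{\{N_{i'}\le2m\}}\eta$. By \eqref{eq:tail}, the operator $\xi\mapsto E_I(W\alpha^i(\xi)W^*)$ has small norm on the range of $1_{\{N_i>K\}}$ when $K$ is large. It also raises $N_i$ by at most $2m$. So it maps the unit ball of $\bM$ to an $i$-tight set. Approximating $V$ in $2$-norm by uniformly bounded polynomials, we find that $\UU(P)a$ is $i$-tight. Thus $a\in Cf_i$, contradicting $f_iz_S=0$. \qed

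\subsection{Proof of Lemma \ref{lem:amen}}

Put $L=S^\perp$ and $C=P'\cap p\bM p$, and let $u_n$ be the given unitaries. Rotate all letters by a common angle $t_n\to0$. By \eqref{eq:tail} and a diagonal argument, after passing to a subsequence of $(u_n)$ we may assume that $\eta_n=\alpha_{t_n}(u_n)$ is $j'$-escaping for every $j\in S$. We have
\begin{equation}\label{eq:eta}
\|\eta_n\|\le1,\qquad\ip{a\eta_n}{\eta_n}\to\tau(ap)\ \ (a\in\bM),\qquad\|b\eta_n-\eta_nb\|_2\to0\ \ (b\in C).
\end{equation}

Decompose $L^2(\tM)=\bigoplus_\lambda\KK_\lambda$ as an $\bM$-bimodule by Lemma \ref{lem:dec}. On $\KK_\lambda$ the operator $N_{j'}$ is the constant $n_{j'}(\lambda)$. For each $i\in I\setminus L$ there is $j\in S$ with $q_{i,j}<1$, and $c_i(\lambda)\le q_{i,j}^{n_{j'}(\lambda)}$. Hence, for every $\epsilon>0$,
\begin{equation}\label{eq:small}
\text{the part of $\eta_n$ in the summands with }\max_{i\in I\setminus L}c_i(\lambda)>\epsilon\text{ tends to }0 .
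\end{equation}

For $c\in[0,1]^I$ let $\gamma_c:\bM\to\tM$ be the restriction of the rotation with $\cos t_i=c_i$ and $0\le t_i\le\pi/2$. Since $\tau(a\gamma_c(b))=\tau(T_c(a)b)$, the maps $a\xi_\lambda b\mapsto a\gamma_{c(\lambda)}(b)$ define an isometry
$$
W:L^2(\tM)\longrightarrow\bigoplus_\lambda L^2(\tM).
$$
It is left $\bM$-linear, and $W(\eta b)=\rho(b)W\eta$, where $\rho(b)$ is right multiplication by $\gamma_{c(\lambda)}(b)$ on the summand $\lambda$. Define $\rho_0$ in the same way after replacing $c_i(\lambda)$ by $0$ for $i\notin L$. For a polynomial $b$, the map $c\mapsto\gamma_c(b)$ is uniformly continuous in operator norm. So \eqref{eq:small} gives
\begin{equation}\label{eq:rho}
\|(\rho(b)-\rho_0(b))W\eta_n\|\to0\qquad\text{for polynomials }b.
\end{equation}

The algebra $M_L$ is abelian. Averaging over its right action gives a conditional expectation from $B(L^2M)\ot R$ onto $\langle\bM,e_L\rangle$. Compose it with the representation of Lemma \ref{lem:dec} for the subsets $I$ and $L\cup I'$, acting on every summand. We obtain a unital completely positive $\bM$-bimodular map $\pi$ whose range commutes with $\rho_0(\bM)$.

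Along a free ultrafilter put $\omega(X)=\lim\ip{\pi(X)W\eta_n}{W\eta_n}$. By \eqref{eq:rho},
$$
\lim\ip{\pi(X)W(\eta_nb)}{W\eta_n}=\lim\ip{\pi(X)W\eta_n}{W(\eta_nb^*)}
$$
for polynomials $b$. Since $\|\eta_n\|\le1$, both sides are continuous in $\|b\|_2$, so the identity holds for all $b\in\bM$. For $b\in C$, \eqref{eq:eta} turns it into $\omega(Xb)=\omega(bX)$. The formula for $\omega$ on $\bM$ is also in \eqref{eq:eta}. \qed

\subsection{Proof of Lemma \ref{lem:inter}}

We follow Popa's doubling argument \cite{Po06,IPP08}. Put $D=I\setminus\st(i)$ and $\widehat\bM=\tM_{I\cup D'}$. Here $\alpha_t$ rotates the letters of $D$ by a common angle $t$ and fixes the others. Let $\beta$ change the signs of the $s_{j'}$, $j\in D$. Then $\beta$ fixes $\bM$ and $\beta\alpha_t=\alpha_{-t}\beta$.

No letter of $D'$ is adjacent to $i$. Lemma \ref{lem:mix}, applied in $\widehat\bM$ with $S=T=I$, therefore gives
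\begin{equation}\label{eq:comm}
P'\cap p\widehat\bM p\subset\bM .
\end{equation}
By tightness there is $t=\pi/2^m$, $m\geq1$, with $\tau(u\alpha_t(u^*))\ge\tau(p)/2$ for all $u\in\UU(P)$. The convex hull argument gives a nonzero $V\in p\widehat\bM\alpha_t(p)$ with $aV=V\alpha_t(a)$ for $a\in P$. The element $\alpha_t(\beta(V^*)V)$ satisfies the same relation with $2t$ in place of $t$. It is nonzero, because $\beta(VV^*)=VV^*$ by \eqref{eq:comm}. Iterating, we may take $t=\pi/2$.

The range of $\alpha_{\pi/2}|_{\bM}$ is $\tM_T$ with $T=\st(i)\cup D'$. Suppose that $P\not\prec\bM_{\st(i)}$, and let $u_n$ be given by Popa's theorem. The estimate \eqref{eq:coef}, for the subsets $I$ and $T$, gives
$$
\|V\|_2^2=\ip{u_nV\alpha_{\pi/2}(u_n^*)}{V}\to0,
$$
a contradiction. Hence there are a finite set $F\subset\bM$ and $\delta>0$ with
$$
\sum_{a,b\in F}\|E_{\st(i)}(aub)\|_2^2\ge\delta\qquad(u\in\UU(P)).
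$$
The sets $a\,\UU(P)b$ are $j$-tight for $j\in\lk(i)$, and $\bM_{\st(i)}=\bM_i\ot M_{\lk(i)}$. So there are finitely many orthonormal polynomials $g_k\in M_{\lk(i)}$ with
$$
\sum_k\sum_{a,b\in F}\|E_i(aubg_k^*)\|_2^2\ge\delta/2\qquad(u\in\UU(P)).
$$
Thus $P\prec\bM_i$. \qed

\subsection{Proof of Lemma \ref{lem:vacuum}}

By (i) and (ii), multiplication identifies $\HH$ with $\II_i\otimes_{M_{\st(i)}}L^2(M)$ for every $i$. Fix $j$ and take $i\notin\st(j)$. The operators $r_j$, $r_j^*$ and the spectral projections of $N_j$ commute with the left action of $M_{\st(i)}$. They induce operators $\hat r_j$, $\hat r_j^*$ and $\hat N_j$ on $\HH$, with
\begin{equation}\label{eq:hat}
\hat r_j(\xi a)=\xi\,r_j(a),\qquad\hat r_j^*(\xi a)=\xi\,r_j^*(a),\qquad\hat N_j(\xi a)=\xi\,N_j(a)
\end{equation}
for $\xi\in\II_i$ and polynomials $a$. By (ii), adjacent vertices outside $\st(j)$ give the same operators. By (G2), the operators do not depend on $i$. Right multiplication by $s_j$ is $\hat r_j+\hat r_j^*$.

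Given $j\ne k$, use \eqref{eq:tf} to choose $i_1\in\lk(k)\setminus\st(j)$ and then $i_2\in\lk(i_1)\setminus\st(k)$. On the generating space $\II_{i_1}\cap\II_{i_2}$, the formulas \eqref{eq:hat} hold for both $j$ and $k$. Thus the Fock space relations involving at most two letters hold on $\HH$. The $\hat N_j$ commute strongly, $\hat r_j$ raises $\hat N_j$ by one and preserves the other degrees, and the $\hat r_j$ satisfy \eqref{eq:ccr}.

Let $\VV_0=\bigcap_j\ker\hat r_j^*$, a graded subspace. By \eqref{eq:ccr}, the map $\zeta\otimes a\mapsto\zeta a$ is an isometry $\VV_0\otimes L^2(M)\to\HH$ which carries $1\otimes r_j$ to $\hat r_j$. The orthogonal complement of its range is graded and invariant under all $\hat r_j^*$. A nonzero vector of least total degree in that complement would belong to $\VV_0$. So the isometry is onto.

Under this identification $\hat N_j=\hat N_j|_{\VV_0}\otimes1+1\otimes N_j$. Its kernel lies in the right submodule $\ker(\hat N_j|_{\VV_0})\otimes L^2(M)$. The kernel contains $\II_i$ for $i\notin\st(j)$, which generates $\HH$. Therefore $\hat N_j|_{\VV_0}=0$.

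It follows that $\II_i\subset\VV_0\otimes L^2(M_{\st(i)})$. Applying $1\otimes E_{\st(i)}$ to the total set $\II_iM$ gives equality. Finally $\VV=\VV_0$, since $\bigcap_i\st(i)=\emptyset$. \qed

\subsection{Comments and further questions}

Some hypothesis on the graph is necessary. If there are no edges and all entries are small, then $\Gamma_Q$ is a free group factor \cite{NZ16}. Theorem \ref{thm:group} also shows that the positivity assumption in Theorem \ref{thm:super} cannot simply be dropped.

Our hypotheses exclude even cycles. They also exclude rings of more than five SYK models with nearest-neighbor overlaps, whose commutation graphs contain squares. Condition (G3) was used only in Lemma \ref{lem:magic}. We end with two questions.

\begin{enumerate}
\item Do Theorems \ref{thm:group} and \ref{thm:super} hold for every graph with at least two vertices that satisfies \eqref{eq:tf} and (G2)?
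\item Is there a finitely generated $\Gamma_Q$ with all $q_{i,j}<1$ which is superrigid for correlations?
\end{enumerate}

\end{document}
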